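# Repeated cuts without backing up: the greedy algorithm for the time cost tradeoff problem is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

The PD-algorithm for the time cost tradeoff problem may use exponentially many cuts, yet scaling reaches an optimal solution in polynomial time. We show that the familiar greedy algorithm, which repeats minimum cuts but never backs up on earlier expediting, has no polynomial time implementation unless P = PSPACE. For linear costs and integer data written in binary, deciding whether it expedites a given activity is PSPACE-complete. This holds even if every minimum cut it meets is unique and no path has more than three activities. It also holds if backing up is allowed but is credited at any fixed rational fraction, less than one, of the expediting cost.

On general networks with $n$ activities and linear costs, the greedy cost is at most $2(1+\ln n)$ times the optimum. It is PSPACE-hard to tell whether this ratio is at most $1+\varepsilon$ or at least $(\frac12-\varepsilon)\log_2 n$. For a reduction of $k$ days the worst-case ratio is exactly the harmonic number $H_k$, which answers a question of Luo, Jin and Ye.

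## 1 The missing step

The PD-algorithm of [Phillips and Dessouky (1977)] shortens a project by a sequence of minimum cuts. Each cut expedites its forward arcs and *backs up* on its backward arcs, undoing expediting that is no longer useful. The sequence can be exponentially long. A scaling version was proposed in [Hochbaum (2016)] and corrected in [Hochbaum (2023)], where the error is traced in part to expediting that was kept when it should have been undone. The corrected version is polynomial because each stage solves an optimization problem, and a proximity theorem relates the solutions of these problems.

Leaving out the backing up altogether gives the *greedy algorithm*: buy the cheapest one-day reduction of the project duration, and repeat. It is analyzed in [Luo et al. (2024)]. For a reduction of $k$ days, they prove that its cost is at most $H_k=1+\frac12+\dots+\frac1k$ times the optimum. They give an example with ratio $1.4$ and ask whether the ratio is bounded by a constant. The algorithm takes $k$ iterations, which can be exponential in the input size. It is natural to ask whether scaling, or any other device, can deliver its output in polynomial time.

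We settle both questions. Throughout, costs are linear and all data are integers written in binary.

- Deciding whether the greedy algorithm expedites a given activity is PSPACE-complete, even with unique minimum cuts and at most three activities per path. The same holds when backing up is credited at any fixed rational rate $\theta<1$. The rate $\theta=1$ is the PD-algorithm (Theorem 3.1).
- The optimal cost estimates the greedy cost within a factor $2(1+\ln n)$. On general networks it is PSPACE-hard to improve on this by more than a constant factor (Lemma 4.1 and Theorem 4.1).
- The bound $H_k$ is tight for every $k$ (Theorem 4.2).

These results concern algorithms that take one cut after another without scaling. They are not statements about the algorithm of [Hochbaum (2016)].

The closest earlier hardness results concern exact algorithms. The successive shortest path algorithm, which is the flow counterpart of the PD-algorithm, takes exponential time on the networks of [Zadeh (1973)]. [Disser and Skutella (2019)] showed that its intermediate steps can solve NP-hard problems. PSPACE-completeness was proved for a specially designed simplex pivot rule in [Adler et al. (2014)], and for Dantzig's rule in [Fearnley and Savani (2015)]. All of these algorithms end at an optimum, whose value is easy to compute. Here even a rough estimate of the final cost is hard.

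Our reduction borrows three ideas. A clock that drives two copies of a circuit is the architecture of Fearnley and Savani. The clock is a counter in the spirit of Zadeh and of Disser and Skutella. Evaluating a monotone circuit by a flow problem with exponential capacities goes back to [Goldschlager et al. (1982)].

The new ingredient is a memory cell made of two activities in series with almost equal costs. While the pair is being shortened, a very small cost decides which activity is expedited. Afterwards, reversing that decision is expensive, because the expediting is not refunded. The cell can therefore be written by a weak signal and read by a strong one, which allows a circuit to be fed its own output.

## 2 Problem formulation

A project is a directed acyclic graph $G=(V,A)$ with start node $s$, finish node $f$ and $n$ activities on the arcs. Activity $(i,j)$ has normal duration $d_{ij}$, minimum duration $\underline d_{ij}\ge 0$, and cost $c_{ij}>0$ per day of expediting. It is *fixed* if $\underline d_{ij}=d_{ij}$ and *flexible* otherwise.

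For durations $\mathbf x$, let $T(\mathbf x)$ be the length of a longest path from $s$ to $f$. The longest paths, and the activities and nodes on them, are *critical*. Let $T^0=T(\mathbf d)$, let $T^*\ge T(\underline{\mathbf d})$ be the target duration, and put $k=T^0-T^*$. The time cost tradeoff problem is

$$
(\mathsf{TCT})\qquad \mathrm{OPT}=\min\Big\{\sum_{(i,j)\in A}c_{ij}(d_{ij}-x_{ij})\ :\ T(\mathbf x)\le T^*,\ \ \underline{\mathbf d}\le \mathbf x\le \mathbf d\Big\}.
$$

It has an integer optimal solution and is solvable in polynomial time; see [Hochbaum (2023)].

### 2.1 The repeated cuts procedure

Fix a rational refund rate $\theta\in[0,1]$. The *crashing graph* consists of the critical activities. Activity $(i,j)$ has upper capacity $c_{ij}$ if $x_{ij}>\underline d_{ij}$, and $\infty$ otherwise. It has lower capacity $\theta c_{ij}$ if $x_{ij}<d_{ij}$, and $0$ otherwise. The capacity of a cut is the sum of the upper capacities of its forward arcs minus the sum of the lower capacities of its backward arcs.

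PROCEDURE RC($\theta$) $(G,\mathbf d,\underline{\mathbf d},\mathbf c,T^*)$.

**Step 0** Set $\mathbf x:=\mathbf d$.

**Step 1** If $T(\mathbf x)\le T^*$, stop and output $\mathbf x$.

**Step 2** Find a minimum $s,f$-cut in the crashing graph, breaking ties by any fixed polynomial time rule.

**Step 3** Shorten each forward arc by one day. Lengthen by one day each backward arc of positive lower capacity. Go to Step 1.

RC(1) is the PD-algorithm, and RC(0) is the greedy algorithm. Equivalently, each iteration of RC(0) picks a cheapest *hitting set*: a set of activities that can still be shortened and that meets every critical path. We write GR for the cost of the output of RC(0).

Each iteration reduces $T(\mathbf x)$ by at least one. To see this, move the critical nodes on the sink side of the cut one day earlier. The critical activities still fit between their endpoints. So does every path of noncritical activities between two critical nodes, since it had at least one day of slack. There are thus at most $k$ iterations, and RC($\theta$) runs in polynomial space.

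### 2.2 Two-layer networks

In a *two-layer network* every node other than $s$ and $f$ is a *left* node or a *right* node. Each such node $v$ has flexible activities $(s,v)$ and $(v,f)$. All other activities lead from a left node to a right node, so no path has more than three activities.

Let $Q>k$ be an integer. The nominal times of $s$, the left nodes, the right nodes and $f$ are $0$, $Q$, $2Q$ and $3Q$. We describe a schedule by the integer *advance* $a_v$ of each node, which is its nominal time minus its scheduled time. Always $a_s=0$. A fixed activity of duration $Q-\alpha$ from a left node $u$ to a right node $v$ imposes

$$a_v\le a_u+\alpha. \tag{1}$$

In our networks $|\alpha|\le k$, the initial advances are $0$ or $1$, and initially $a_f=0$. The normal duration of a flexible activity is the initial time difference of its endpoints. Its minimum duration is $k$ days less, so its upper capacity is finite in each of the $k$ iterations.

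Call $\mathbf x$ *regular with advances* $\mathbf a$ if $\mathbf a$ satisfies all constraints (1) and every flexible activity is tight, that is, its duration equals the time difference of its endpoints. Then $T(\mathbf x)=3Q-a_f$, every node is critical, and the critical activities are exactly the tight ones.

Represent a cut by the indicator vector $\mathbf z$ of its sink side. Its capacity is finite precisely when no tight fixed activity is a forward arc. By integrality, this says that $\mathbf a+\mathbf z$ satisfies (1). If, moreover, no flexible activity is a backward arc, then Step 3 keeps every flexible activity tight for $\mathbf a+\mathbf z$. Hence:

**Lemma 2.1** *Let $\mathbf x$ be regular with advances $\mathbf a$, after fewer than $k$ iterations. A cut $\mathbf z$ has finite capacity if and only if $\mathbf a+\mathbf z$ satisfies (1). If RC($\theta$) selects such a cut and it has no flexible backward arc, the new durations are regular with advances $\mathbf a+\mathbf z$.*

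## 3 Simulating a computation by repeated cuts

We reduce from the following problem.

ITERATION. Given a circuit $F:\{0,1\}^q\to\{0,1\}^q$ of AND and OR gates without constants, a vector $\mathbf b^0\in\{0,1\}^q$, and a power of two $\rho$ written in binary, decide whether the first bit of $F^{2\rho}(\mathbf b^0)$ is $1$.

This problem is PSPACE-hard by a standard argument. Take a circuit that computes one step of a polynomial space machine. Let it leave halting configurations unchanged, and let the first bit record acceptance. Remove negations by carrying each bit together with its complement, as in [Goldschlager (1977)], and carry the two constants as additional bits. Choose $2\rho$ larger than the number of configurations.

Put $\tau_0=4\rho$ and let $k\ge\tau_0$. We build a two-layer network and prescribe the advance $a_v(\tau)$ of every node after $\tau=0,\dots,k$ iterations, with $a_f(\tau)=\tau$. Each prescribed advance grows by $0$ or $1$ per iteration. In Section 3.4 we prove that RC($\theta$) follows the prescription. Where no confusion arises, the name of a node also denotes its prescribed advance.

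### 3.1 Gates

A gate is a node $v$ with a positive integer weight $w_v$, input nodes $u_i$ on the opposite side, and integer offsets $\alpha_i$.

- A *max gate* is a left node with costs $c_{sv}=1+w_v$ and $c_{vf}=1$. Fixed activities $(v,u_i)$ impose $a_v\ge a_{u_i}+\alpha_i$. Its prescribed advance is $\max_i\,(a_{u_i}(\tau)+\alpha_i)$.
- A *min gate* is a right node with costs $c_{sv}=1$ and $c_{vf}=1+w_v$. Fixed activities $(u_i,v)$ impose $a_v\le a_{u_i}+\alpha_i$. Its prescribed advance is $\min_i\,(a_{u_i}(\tau)+\alpha_i)$.

We also use a max gate with no inputs and prescribed advance $0$, and a min gate with no inputs and prescribed advance $\tau$. A gate with one input and offset $0$ copies a value to the other side. We insert such copies wherever they are needed.

If the inputs of a gate grow by $0$ or $1$ per iteration, so does the gate. A max gate contributes $1+w_vz_v$ to the capacity of a cut $\mathbf z$, and a min gate contributes $1+w_v(1-z_v)$.

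### 3.2 The clock

Let $u$ be a node whose advance lies in $[0,\tau_0]$. Start with the pair $(\mathrm{lo},\mathrm{hi})=(0,u)$. For $D=\tau_0/2,\ \tau_0/4,\dots,D_0$ in turn, use two gates to replace it by

$$\big(\max\{\mathrm{lo},\ \mathrm{hi}-D\},\ \ \min\{\mathrm{hi},\ \mathrm{lo}+D\}\big).$$

This preserves the sum of the pair, and changes a difference $\delta\in[0,2D]$ into $\min\{\delta,2D-\delta\}$. By induction, the final pair has sum $u$, and its difference is the distance from $u$ to the nearest multiple of $2D_0$. In particular, $D_0=1$ gives $\mathrm{lo}=\lfloor u/2\rfloor$.

Apply this with $u=\min\{\tau,\tau_0\}$ and $D_0=2$, and call the final pair $(K^0,K^1)$. Apply it twice more, with $D_0=1$, to obtain $R^0=\lfloor K^1/2\rfloor$ and $R^1=\lfloor K^0/2\rfloor$. We take $K^0,K^1$ to be right nodes and $R^0,R^1$ to be left nodes. The $O(\log\tau_0)$ gates built so far are the *clock gates*.

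The first $\tau_0$ iterations form $\rho$ rounds of four iterations. In each round:

- $K^1$ advances in iterations 1 and 2, and $K^0$ in iterations 3 and 4;
- $R^0$ advances in iteration 2, and $R^1$ in iteration 4.

After iteration $\tau_0$ these four nodes stand still.

### 3.3 Latches

There are two banks, $\sigma=0,1$, each with $q$ left nodes $m^\sigma_1,\dots,m^\sigma_q$ called *latches*. A latch $m$ of bank $\sigma$ has $c_{sm}=C+2$ and $c_{mf}=1$, where $C$ is a large integer. It also has a flexible activity $(m,K^\sigma)$ of cost $C$. These are the only flexible activities between the two layers.

Let $\ell\in\{0,\theta C\}$ be the current lower capacity of $(m,K^\sigma)$. The three activities of the latch contribute $1+\lambda_m$ to the capacity of a cut, where

$$
\lambda_m=\begin{cases} C+z_m & \text{if } z_{K^\sigma}=1,\\ (C+1-\ell)\,z_m & \text{if } z_{K^\sigma}=0.\end{cases} \tag{2}
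$$

Bank $\sigma$ is *open* in an iteration in which $K^\sigma$ is prescribed to advance, and *closed* otherwise. By (2), moving an open latch costs $1$, whereas moving a closed latch costs more than $(1-\theta)C$.

Each bank has *read gates* $h^\sigma_i=\min\{m^\sigma_i,R^\sigma\}$. They feed a copy of $F$, with min for AND and max for OR, whose outputs are $o^\sigma_i$. This circuit of min and max gates commutes with adding the same integer to all inputs, and it fixes the vectors $\mathbf 0$ and $\mathbf 1$.

The *target* of latch $m^1_i$ is $o^0_i$, and the target of latch $m^0_i$ is $o^1_i+1$. Each latch $m$ has a *write gate* $y=\min\{m,\ \text{target of } m\}$.

We prescribe the latches as follows. Initially $\mathbf m^0=\mathbf b^0$ and $\mathbf m^1=\mathbf 0$. A closed latch stands still, and an open latch moves to the new value of its target.

The table gives all resulting values in round $j=0,\dots,\rho-1$, **with $j$ subtracted from every entry**. Here $\mathbf b=F^{2j}(\mathbf b^0)$, $\mathbf b'=F(\mathbf b)$ and $\mathbf b''=F(\mathbf b')$. The vector $\mathbf p$ is $\mathbf 1$ for $j=0$, and otherwise it is the $\mathbf b'$ of the preceding round. In both cases $\mathbf b\le F(\mathbf p)$.

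| $\tau$ | open bank | $\mathbf m^0$ | $R^0$ | $\mathbf h^0$ | $\mathbf o^0$ | $\mathbf m^1$ | $R^1$ | $\mathbf h^1$ | $\mathbf o^1$ |
|---|---|---|---|---|---|---|---|---|---|
| $4j$ | | $\mathbf b$ | 0 | $\mathbf 0$ | $\mathbf 0$ | $\mathbf p-\mathbf 1$ | 0 | $\mathbf p-\mathbf 1$ | $F(\mathbf p)-\mathbf 1$ |
| $4j+1$ | 1 | $\mathbf b$ | 0 | $\mathbf 0$ | $\mathbf 0$ | $\mathbf 0$ | 0 | $\mathbf 0$ | $\mathbf 0$ |
| $4j+2$ | 1 | $\mathbf b$ | 1 | $\mathbf b$ | $\mathbf b'$ | $\mathbf b'$ | 0 | $\mathbf 0$ | $\mathbf 0$ |
| $4j+3$ | 0 | $\mathbf 1$ | 1 | $\mathbf 1$ | $\mathbf 1$ | $\mathbf b'$ | 0 | $\mathbf 0$ | $\mathbf 0$ |
| $4j+4$ | 0 | $\mathbf 1+\mathbf b''$ | 1 | $\mathbf 1$ | $\mathbf 1$ | $\mathbf b'$ | 1 | $\mathbf b'$ | $\mathbf b''$ |

Subtracting $1$ from the last row gives the first row of the next round. After iteration $\tau_0$ both banks remain closed and these values no longer change. Every entry grows by $0$ or $1$ per iteration. Two more facts can be read from the table.

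**(a)** A latch never exceeds its target. So a write gate always has the same advance as its latch.

**(b)** After an iteration in which bank $\sigma$ is open, $h^\sigma_i=R^\sigma$ for all $i$.

Finally, let $X$ be a right node that copies $o^1_1$, and add the max gate $v^*=\max\{X-(\rho-1),\,0\}$. Before iteration $\tau_0$ we have $X\le\rho-1$. From iteration $\tau_0$ on, $X=\rho$ if the answer to ITERATION is yes, and $X=\rho-1$ if it is no.

The gates that are neither clock gates nor write gates are called *logic gates*.

### 3.4 The minimum cuts

List the clock gates first, then the logic gates, and then the write gates, with every gate placed after the gates that feed it. Choose the weights from the end of the list backwards.

- Each write gate has weight $2$.
- Each logic gate has weight $1+6q$ plus the total weight of the later logic gates.
- $C$ is the least integer for which $(1-\theta)C$ exceeds $6q$ plus the total weight of the logic gates. This is the only use of the assumption $\theta<1$.
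- Each clock gate has weight $1+2q(C+1)$ plus the total weight of all later gates.

These numbers have polynomially many bits.

Suppose that after $\tau<k$ iterations the durations are regular with advances $\mathbf a(\tau)$. This holds for $\tau=0$. By Lemma 2.1, the cut $\mathbf z^*=\mathbf a(\tau+1)-\mathbf a(\tau)$ has finite capacity. Let $\mathbf z\ne\mathbf z^*$ be another cut of finite capacity. We show that its capacity is larger.

We use one observation repeatedly. Suppose that $\mathbf z$ agrees with $\mathbf z^*$ on the inputs of a gate $v$. Then the constraints (1) force $z_v\ge z^*_v$ for a max gate and $z_v\le z^*_v$ for a min gate. The same inequalities hold trivially for the two gates without inputs. So if $z_v\neq z^*_v$, the gate contributes $w_v$ more to $\mathbf z$ than to $\mathbf z^*$.

*Case 1: the cuts differ at a clock gate.* At the first such gate $v$, the cut $\mathbf z$ pays $w_v$ more. Earlier gates contribute equally to both cuts. Since $0\le\lambda_m\le C+1$, the later gates and the $2q$ latches together save less than $w_v$.

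*Case 2: the cuts agree on the clock, and $\mathbf z$ moves a closed latch.* By (2), this costs more than $(1-\theta)C$. No closed latch saves anything. Each open latch saves at most $1$ and each write gate at most $2$, which is at most $6q$ in total. By the choice of $C$, the logic gates cannot make up the difference.

*Case 3: the cuts agree on the clock and the closed latches, but differ at a logic gate.* Let $v$ be the first such gate. Unless $v$ is a read gate of an open bank, the cuts agree on its inputs, and $\mathbf z$ pays $w_v$ more.

If $v$ is a read gate of an open bank $\sigma$, then by (b) its constraint with $R^\sigma$ alone forces $z_v\le z^*_v$. Again $\mathbf z$ pays $w_v$ more. In both situations, the later logic gates, the open latches and the write gates save less than $w_v$.

*Case 4: the cuts differ only at open latches and write gates.* The write gate of a closed latch cannot move, by (a). Consider an open latch $m$ and its write gate $y$. They have equal advances before the iteration, and the new target is $a_m(\tau)+z^*_m$. Hence $z_y\le z_m$ and $z_y\le z^*_m$.

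Up to a constant, the pair contributes $z_m+2(1-z_y)$. Under the two inequalities, this is uniquely minimized by $z_m=z_y=z^*_m$, which are the values in $\mathbf z^*$. So $\mathbf z$ pays more for at least one pair and less for none.

Thus $\mathbf z^*$ is the unique minimum cut. It has no flexible backward arc: activities leaving $s$ or entering $f$ are never backward, and a latch of bank $\sigma$ moves only together with $K^\sigma$. Lemma 2.1 completes the induction, and we have proved:

**Lemma 3.1** *Let $\theta<1$. In each of the $k$ iterations of RC($\theta$) on this network the minimum cut is unique. After $\tau$ iterations the durations are regular with advances $\mathbf a(\tau)$.*

Take $k=\tau_0$. In the output, activity $(s,v^*)$ is expedited by $a_{v^*}(\tau_0)$ days. This is $1$ if the answer to ITERATION is yes, and $0$ otherwise. The network is built in polynomial time, and membership in PSPACE was shown in Section 2.1. This gives the main result.

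**Theorem 3.1** *Fix a rational $\theta\in[0,1)$. Given a project with linear costs and integer data in binary, a feasible target duration and an activity, it is PSPACE-complete to decide whether the output of RC($\theta$) expedites that activity. Hardness holds even if no path has more than three activities and the minimum cut is unique in every iteration.*

The number three cannot be lowered in this argument. If no path has more than two activities, then every activity leaves $s$ or enters $f$. No cut has a backward arc, and RC($\theta$) coincides with the PD-algorithm.

## 4 The cost of the greedy algorithm

In this section $\theta=0$.

### 4.1 A bound independent of the durations

The bound $H_k$ depends on the size of the durations. We first give a bound that depends only on the largest number $D$ of activities on a path.

Let $y^*_e$ be the number of days by which an integer optimal solution expedites activity $e$. Consider an iteration that starts with project duration $T^*+r$, and let $y_e$ be the expediting so far. Every critical path $P$ satisfies $\sum_{e\in P}(y^*_e-y_e)\ge r$. Put

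$$A_r=\{e:\ y^*_e>y_e,\ \ y^*_e\ge r/(2D)\}.$$

The activities of $P$ with $y^*_e<r/(2D)$ account for less than $r/2$ of that sum, so $\sum_{e\in P\cap A_r}y^*_e\ge r/2$. Therefore the numbers $\min\{1,2y^*_e/r\}$, $e\in A_r$, add up to at least $1$ along every critical path.

A critical activity $e\in A_r$ has upper capacity $c_e$. Decomposing a maximum flow into paths shows that the minimum cut has capacity at most $\sum_{e\in A_r}c_e\min\{1,2y^*_e/r\}$. Over all iterations, activity $e$ is charged at most

$$c_e\sum_{r=1}^{2Dy^*_e}\min\{1,2y^*_e/r\}\ \le\ 2c_ey^*_e\,(1+\ln D).$$

Summing over $e$ gives:

**Lemma 4.1** *For linear costs, $\mathrm{OPT}\le\mathrm{GR}\le2(1+\ln D)\,\mathrm{OPT}\le 2(1+\ln n)\,\mathrm{OPT}$.*

### 4.2 Estimating the greedy cost

We now let the simulated computation decide whether the greedy algorithm is nearly optimal or loses a logarithmic factor. Call the network of Section 3 the *machine*. Its number of activities does not depend on $k$ or $Q$. Let $N=2^L$ be the least power of two that exceeds both this number and a sufficiently large constant depending on $\varepsilon$. Put

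$$M=NL/2,\qquad k=\tau_0+N,\qquad Q=k+M+N,\qquad T^*=3Q-k.$$

**The chain.** Add a new path containing *main activities* $1,\dots,N$ in this order. Between main activities $i$ and $i+1$ place $2^{\nu}$ *decoys* of *order* $\nu$ in series, where $2^\nu$ is the largest power of two dividing $i$. There are $N/2$ decoys of each order $0,\dots,L-1$, and $M$ in all. Every chain activity has normal duration $1$ and minimum duration $0$.

Let $p(u)$ be the number of chain activities before node $u$. For main activity $i=(u,v)$, add fixed activities $(s,u)$ and $(v,f)$ of durations $p(u)-i+1$ and $T^*-p(v)+i$.

A *chain path* enters at main activity $i$ and leaves after main activity $i'\ge i$. Its normal length is $T^*+(i'-i+1)$. We call its current length minus $T^*$ its *excess*.

**The guards.** For each decoy $(u,v)$ add a new node $g$ and three activities:

- a *guard* $(u,g)$ of normal duration $1$ and minimum duration $0$;
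- a fixed activity $(g,v)$ of duration $0$;
- a fixed activity $(g,X)$ of duration $2Q-\rho-p(u)$.

A chain path may use a guard in place of its decoy. Apart from machine paths and chain paths, there are only *mixed paths*, which end with $u,g,X,f$.

**The costs.** Number the chain activities $1,\dots,M+N$, starting with the decoys by decreasing order and ending with the main activities. The activity numbered $j$ costs $W+j$. Every guard costs $M+N$. Multiply all machine costs by $\Gamma=M(M+N)+1$, which exceeds the total cost of the guards. The integer $W>\Gamma$ is chosen below.

By Lemma 3.1, in each iteration any hitting set for the critical machine paths other than the prescribed cut costs at least $\Gamma$ more than that cut.

**The first $\tau_0$ iterations.** No chain path is critical at the start of these iterations. While the chain and the guards are untouched, a longest mixed path ending with a given guard has length $3Q-\tau+a_X-(\rho-1)$. It is critical only when $a_X=\rho-1$. If $X$ then stands still, the prescribed cut meets it in $(X,f)$.

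So the greedy algorithm takes exactly the prescribed cut, except when $X$ moves from $\rho-1$ to $\rho$. That happens only in iteration $\tau_0$ of a yes-instance.

In that iteration, the prescribed cut together with all guards is a hitting set, and the guards cost less than $\Gamma$. A cheapest hitting set therefore uses the prescribed cut on the machine and contains no chain activity. It must then contain every guard. Hence after $\tau_0$ iterations all guards have been shortened in a yes-instance, and none in a no-instance.

**The last $N$ iterations.** Now $X$ stands still, so the prescribed cut meets all mixed paths. Machine paths and chain paths have no activity in common. The greedy algorithm therefore takes the prescribed cut together with a cheapest hitting set for the critical chain paths. When $r$ days remain, these are the chain paths of excess $r$.

*No-instance.* Suppose that $r$ main activities are still unshortened, and that no decoy or guard has been shortened. The critical chain paths are those containing all $r$ of these main activities, so any one of the $r$ is a hitting set. A hitting set without a main activity must contain a decoy together with its guard, and this costs more. By induction, the algorithm buys the $N$ main activities and no decoy.

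*Yes-instance.* The guards have duration $0$ and can be ignored: a critical path through a guard remains critical, with the same shortenable activities, when routed through the decoy. We claim that when $r$ days remain and $2^\nu<r\le2^{\nu+1}$, the shortened chain activities are exactly

- all decoys of order greater than $\nu$, and
- $2^{\nu+1}-r$ decoys from each group of order $\nu$.

This holds for $r=N$. For the inductive step, divide the main activities into consecutive blocks of $2^{\nu+1}$. The path spanning a block has excess $r$, so a hitting set needs an activity inside each block. The cheapest available one is a decoy of order $\nu$ in the middle of the block.

Shorten one such decoy in each block. A path within half a block has excess at most $2^\nu\le r-1$. A path within a block that crosses the middle now also has excess at most $r-1$. A longer path consists of such pieces, separated by groups of at least $2^{\nu+1}\ge r$ shortened decoys, so its excess is at most $r-1$ as well. These decoys therefore form a cheapest hitting set, and the claim follows.

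When $r=1$, all decoys have been bought and each main activity alone spans a critical path. So the algorithm ends up buying all $M+N$ chain activities.

**The gap.** Let $E$ be the sum of $k$ times the total cost of the flexible machine activities, the cost of all guards, and $N(M+N)$. It does not depend on $W$. Choose $W\ge E/\varepsilon$.

Every feasible solution shortens all main activities, so $\mathrm{OPT}\ge NW$. The prescribed machine durations, with all guards and all main activities shortened, are feasible. So $\mathrm{OPT}\le NW+E\le(1+\varepsilon)NW$.

In a no-instance, $\mathrm{GR}\le NW+E\le(1+\varepsilon)\mathrm{OPT}$. In a yes-instance,

$$\mathrm{GR}\ \ge\ (M+N)W\ \ge\ \frac{1+L/2}{1+\varepsilon}\,\mathrm{OPT}.$$

Since $n=O(NL)$, we have $L=(1-o(1))\log_2n$. We obtain:

**Theorem 4.1** *Fix $\varepsilon\in(0,\frac12)$. For projects with linear costs and integer data in binary, it is PSPACE-hard to distinguish $\mathrm{GR}\le(1+\varepsilon)\,\mathrm{OPT}$ from $\mathrm{GR}\ge(\frac12-\varepsilon)(\log_2n)\,\mathrm{OPT}$, whatever the tie-breaking rule.*

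OPT is computable in polynomial time. So, unless P = PSPACE, the estimate of GR in Lemma 4.1 is the best available in polynomial time, up to a constant factor.

### 4.3 The harmonic bound is tight

The prices in our last example follow the classical bad example for greedy set covering; see [Chvátal (1979)]. The task is to realize that example with the paths of a network.

Let $k\ge2$ and $0<\varepsilon<1$ be rational. For each $U\subseteq\{1,\dots,k-1\}$ take two nodes $U^-$ and $U^+$. Let $s=\emptyset^-$ and $f=\{1,\dots,k-1\}^+$. Write $U+j$ for $U\cup\{j\}$, where $j\notin U$ and $j<k$. All activities have normal duration $1$:

- $(U^-,U^+)$ is of *class* $k$ and has minimum duration $0$;
- $(U^+,(U+j)^-)$ is of class $j$ and has minimum duration $0$;
- $(U^-,(U+j)^-)$ and $(U^+,(U+j)^+)$ are fixed.

Then $T^0=2k-1$, and we take $T^*=k-1$. Shortening all of class $k$ meets this target: schedule both $U^-$ and $U^+$ at time $|U|$. For $i<k$, shortening classes $1,\dots,i$ saves at least $i$ days: schedule $U^-$ at time $2|U|-|U\cap\{1,\dots,i\}|$ and $U^+$ one day later.

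Put $\mu(a)=a!\,(k-1-a)!/k!$. This is the probability that, in a random ordering of $1,\dots,k$, the predecessors of a given element form a given set of size $a$. For an activity $e$ leaving $U^-$ or $U^+$, define

$$\pi_e=\mu(|U|)\ \text{ in class } k,\qquad \pi_e=\mu(|U|)+\mu(|U|+1)\ \text{ in class } j<k.$$

These numbers add up to $1$ in each class. An activity $e$ of class $j$ costs $\beta_j\pi_e$, where $\beta_k=1$ and $\beta_j=(1-\varepsilon)/(k-j+1)$ for $j<k$. Thus $\mathrm{OPT}\le1$. The costs can be scaled to integers.

**A random critical path.** Suppose that the first $i-1$ iterations have shortened exactly the classes $1,\dots,i-1$. Identify a set $S\subseteq\{1,\dots,k\}$ with the node $(S\setminus\{k\})^+$ if $k\in S$, and with $S^-$ otherwise. Insert the elements $1,\dots,k$ in random order, and pass from $S$ to $S\cup\{r\}$ as follows.

- If $r<i$, use the fixed activity.
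- If $r=k$, use the activity of class $k$.
- If $i\le r<k$, use one activity of class $k$ and one of class $r$. The one of class $k$ comes first exactly when $k\notin S$.

The resulting path avoids the shortened classes and has length $(i-1)+1+2(k-i)=T^0-(i-1)$. It is therefore critical.

An activity $e$ of class $j$, $i\le j<k$, that leaves $U^+$ is used when the predecessors of $j$ are $U$ or $U\cup\{k\}$. This has probability $\pi_e$.

The activity $e=(U^-,U^+)$ is used in the passage for a given $r\ge i$ for exactly one set of predecessors of $r$. That set is $U$ if $r\notin U$, and $(U\setminus\{r\})\cup\{k\}$ if $r\in U$. It has size $|U|$ in both cases, so $e$ is used with probability $(k-i+1)\pi_e$.

**The greedy choice.** Consider a hitting set in iteration $i$, and let $\alpha_j$ be the sum of $\pi_e$ over its activities of class $j$. The set meets the random path with probability one, so

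$$\sum_{j=i}^{k-1}\alpha_j+(k-i+1)\,\alpha_k\ \ge\ 1. \tag{3}$$

Its cost is $\sum_{j\ge i}\beta_j\alpha_j$. For $i<k$ we have $\beta_i<\beta_j$ whenever $i<j<k$, and $\beta_i<1/(k-i+1)$. By (3) the cost is at least $\beta_i$, with equality only if the set is exactly class $i$. Class $i$ is a hitting set, so the greedy algorithm chooses it. For $i=k$, inequality (3) forces it to choose all of class $k$.

Hence $\mathrm{GR}=\sum_{j=1}^k\beta_j\ge(1-\varepsilon)H_k$. Theorem 2.1 of [Luo et al. (2024)] states that $\mathrm{GR}\le H_k\,\mathrm{OPT}$ on every project, and the case $k=1$ is trivial. Together these give:

**Theorem 4.2** *For linear costs and every $k\ge1$, the supremum of $\mathrm{GR}/\mathrm{OPT}$ over projects that are to be shortened by $k$ days equals $H_k$, whatever the tie-breaking rule.*
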